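# Quantile Bandits with 1-bit Feedback in Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Lau and Scarlett (2025) showed that the arm with the highest quantile can be identified from one threshold bit per pull, at nearly the same cost as from exact rewards. Their algorithm chooses each threshold after seeing the previous answer. We determine how far this adaptivity can be reduced. With $K$ arms, gap $\Delta$, range-to-precision ratio $\Lambda$, error probability $\delta$ and any fixed number $r\ge2$ of batches, every algorithm needs

$$\Omega\Big(\big(K+(K^2\Lambda\log^{r-2}K)^{1/r}\big)\,\Delta^{-2}\log(1/\delta)\Big)$$

threshold queries. We give an algorithm that matches this bound to within logarithmic factors. Outside a narrow range of $\Lambda$, it matches to within constant factors as $\delta\to0$. In particular, for $\Lambda=K^\alpha$, the fully adaptive rate as $\delta\to0$ is attainable if and only if $r>\alpha+2$. With exact rewards, one batch suffices.

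## 1 Introduction

In quantile best-arm identification, a learner samples $K$ reward distributions to find one whose $q$-quantile is within $\epsilon$ of the highest. Lau and Scarlett (2025) studied this problem when the quantiles lie in $[0,\lambda]$ and a pull only reveals whether the reward is below a chosen threshold. Write $\Lambda=\lambda/\epsilon$. On instances with gap at least $\Delta$, their algorithm uses $O\big(K\Delta^{-2}\log\frac{K\Lambda}{\delta\Delta}\big)$ pulls. For small $\delta$, this is optimal even with exact rewards.

That algorithm relies on noisy binary search, so it waits for feedback between pulls of an arm. When pulls are made by many separate users or sensors, it is natural to send queries in a few large batches instead. We ask how much of the guarantee survives with $r$ batches.

Two answers suggest themselves, in units of $\Delta^{-2}\log(1/\delta)$ and ignoring logarithms:

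1. Locating every quantile by its own search costs $K\Lambda^{1/r}$.
2. If all arms could share one search, the cost would be $K+\Lambda^{1/r}$.

We show that the answer is $K+(K^2\Lambda)^{1/r}$. With two batches, separate searches are therefore optimal. With more, both guesses can be polynomially wrong. For example, if $r=3$ and $\Lambda=K^2$, they give $K^{5/3}$ and $K$, whereas the truth is $K^{4/3}$. Precise statements are summarized in Section 2.2.

### 1.1 Related Work

**Quantile bandits.** Identification from exact rewards was studied by Nikolakakis et al. (2021) and Howard and Ramdas (2022). Our model and gap definition come from Lau and Scarlett (2025), whose algorithm builds on noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2024). Their lower bounds are of order $K\Delta^{-2}\log(1/\delta)$ and $\log\Lambda$, and do not involve the number of batches.

**Learning from 1-bit feedback.** For estimating a single mean, Lau and Scarlett (2026) proved that non-adaptive threshold queries have a cost linear in the range. Luong et al. (2026) studied mean-based identification with adaptive 1-bit queries. Lau et al. (2026) studied linear bandits with one bit per *batch*, whereas we keep one bit per pull.

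**Limited adaptivity.** For finding the most biased coin with a known gap, and for related noisy maximum problems, few rounds cost only iterated logarithms (Goyal and Saks, 2010; Agarwal et al., 2017). In those problems there is no threshold to locate.

The closest noiseless results concern numbers in $\{1,\dots,n\}$. The maximum of $K$ such numbers can be found with $\Theta(K+\log n)$ fully adaptive unary queries (Gao et al., 1993). Locating one number in $r\le\log_2 n$ rounds takes $\Theta(rn^{1/r})$ queries (see Brânzei et al., 2020). We are not aware of an earlier joint trade-off in $K$, $n$ and $r$, even without noise.

**Borrowed techniques.** Sampling to find a pivot and then filtering is standard in parallel selection (Reischuk, 1985). Allowing a budget of wrong answers comes from searching with lies (Rivest et al., 1980). Lower bounds that expose one layer per round appear in parallel optimization (Nemirovski, 1994) and collaborative bandits (Tao et al., 2019). Our change of measure is the usual one (Kaufmann et al., 2016).

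## 2 Problem Setup and Contributions

### 2.1 Problem Setup

**Arms and quantiles.** Arm $k\in[K]$, where $K\ge2$, gives independent rewards with CDF $F_k$. Its lower and upper quantile functions are
$$Q_k(p)=\inf\{x:F_k(x)\ge p\},\qquad Q_k^+(p)=\sup\{x:F_k(x)\le p\}.$$
We are given $q\in(0,1)$ and $0<\epsilon<\lambda$, with $Q_k(q)\in[0,\lambda]$ for all $k$. The learner must return an arm in
$$\mathcal A_\epsilon=\{k:Q_k(q)\ge\max_aQ_a(q)-\epsilon\}.$$

**Batched threshold queries.** A query $(k,x)$ pulls arm $k$ and returns 1 if the reward is at most $x$, and 0 otherwise. All queries in a batch are fixed before any is answered. The queries and the batch size may depend on earlier batches and on internal randomness.

**Gaps.** Fix an integer $c\ge1$, and put $n=\lceil(c+1)\Lambda\rceil$, $\tilde\epsilon=\lambda/n$ and $\sigma=\min\{q,1-q\}$.

**Definition 1 (Gaps; Lau and Scarlett, 2025).** For $k\notin\mathcal A_\epsilon$, let $\Delta_k$ be the supremum of those $d\in[0,\sigma]$ with
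$$Q_k(q+d)\le\max_aQ_a^+(q-d)-\tilde\epsilon.$$
The gap $\Delta(\nu)$ of an instance $\nu$ is the supremum of those $d\in[0,\sigma]$ for which some $k\in\mathcal A_\epsilon$ and some $S\supseteq\mathcal A_\epsilon$ satisfy
$$\Delta_a\ge d\ \ \text{for all }a\notin S,\qquad Q_a(q+d)\le Q_k^+(q-d)+c\tilde\epsilon\ \ \text{for all }a\in S\setminus\{k\}.$$

**Sample complexity.** Throughout, $0<\Delta\le\sigma/4$, $0<\delta\le1/8$ and $r\ge2$. Let $\mathcal E_\Delta$ be the set of instances with $\Delta(\nu)>\Delta$. Let $N_r^*$ be the least $N$ such that some algorithm, always using at most $r$ batches and $N$ pulls, succeeds with probability at least $1-\delta$ on every instance in $\mathcal E_\Delta$. Logarithms are natural, and we write
$$L=\log(1+K),\qquad \Psi_r=K+\big(K^2\Lambda L^{r-2}\big)^{1/r}.$$

**Remark 2.** The learner may know $\Delta$. This strengthens the lower bound, but it means that our algorithm, unlike that of Lau and Scarlett, does not adapt to unknown gaps. By truncation, the lower bound also covers algorithms that are correct and within both limits only with probability $1-\delta$.

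### 2.2 Summary of Contributions

- We prove that $N_r^*=\Omega\big(r^{-1}\Psi_r\,\sigma\Delta^{-2}\log(1/\delta)\big)$ for all parameters (Theorem 7). Unlike in the fully adaptive case, the dependence on $\Lambda$ persists as $\delta\to0$.
- We give an algorithm that matches this bound to within logarithmic factors for fixed $r$ (Theorem 5). For small $\delta$ and outside a narrow range of $\Lambda$, the match is to within constants, including the power of $\log K$ (Corollary 9).
- We find the exact number of batches needed to keep the fully adaptive rate when $\Lambda=K^\alpha$ (Corollary 10).
- We obtain the same trade-off for deterministic rewards, and show that it requires randomization (Proposition 8).

## 3 Algorithm and Upper Bound

### 3.1 Description of the Algorithm

For a level $p\in(0,1)$, define the rounded quantile
$$w_k(p)=\#\{i\in[n]:F_k((i-1)\tilde\epsilon)<p\}.$$
For $i\in[n]$, we have $i\le w_k(p)$ exactly when $F_k((i-1)\tilde\epsilon)<p$. Our subroutine $\mathtt{Search}(p)$ looks for a pair $(\hat k,\hat\ell)$ with
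$$\max_a w_a(p-\Delta/2)\le\hat\ell\le w_{\hat k}(p).\tag{1}$$

The main algorithm runs $\mathtt{Search}(q)$ and $\mathtt{Search}(q+\Delta/2)$ in the same $r$ batches, obtaining $(k_1,\ell_1)$ and $(k_2,\ell_2)$. It returns $k_1$ if $\ell_2\le\ell_1+c$, and $k_2$ otherwise.

The subroutine has a budget parameter $B\ge K$. Put
$$t=\lceil2\log(4r/\delta)\rceil,\qquad\eta=\frac{\Delta}{2r},\qquad w_k^j=w_k(p-j\eta),\qquad\theta=\frac2K\big(e^{11KL/B}-1\big).$$
Note that $w_k^0\ge w_k^1\ge\dots\ge w_k^r$.

**Tests.** A *cell* is a pair $(k,i)$. A test of this cell has a *type* $j\in\{0,\dots,r-1\}$ and an integer *weight* $\mu\ge1$. It repeats the query $(k,(i-1)\tilde\epsilon)$ a total of
$$\big\lceil16\sigma\eta^{-2}(\mu+\log(4B))\big\rceil$$
times. The test is *positive* if the average answer is below $p-(j+\frac12)\eta$, and *negative* otherwise.

A test is *false* if it is positive with $i>w_k^j$, or negative with $i\le w_k^{j+1}$. Tests with $i=0$ are declared positive, and those with $i>n$ negative. These use no pulls and are never false.

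**Sweeps.** A sweep is specified by a test type, a set of arms $S$, a base $\ell$, an integer cap $H$ and an increasing function $W$ with $W(0)=0$. Draw independent $U_k$ uniformly from $[0,1)$. For each $k\in S$ and each *height* $h\in[H]$, assign to the cell $(k,\ell+h)$ the weight
$$\lfloor W(h)+U_k\rfloor-\lfloor W(h-1)+U_k\rfloor,$$
and test it if this weight is nonzero.

The sweep returns the largest $g\ge1$ such that the positive tests at heights at least $g$, pooled over all arms, have total weight above $t$. If there is no such $g$, it returns $g=0$.

> **Algorithm 1: $\mathtt{Search}(p)$**
>
> **Batch 1.** Run a type-1 sweep with $S=[K]$, $\ell=0$, $H=n$ and $W(h)=Bth/(Kn)$. Set $\ell\leftarrow g$ and $A\leftarrow8Kn/B$.
>
> **Batches $j=2,\dots,r-1$** (skipped if $S$ is empty).
> 1. Put $s=|S|$, $b=B/(sL)$ and $\omega=A/s$.
> 2. Run a type-$j$ sweep with $H=\lfloor A\rfloor$ and $W(h)=bt\log(1+h/\omega)$.
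> 3. Remove from $S$ each arm whose own negative tests at heights at most $g$ have total weight above $t$.
> 4. Set $\ell\leftarrow\ell+g$ and $A\leftarrow(g+\omega)(e^{8/b}-1)$.
>
> **Batch $r$.** If $|S|A>B$, return $(1,0)$. Otherwise test, with type 0 and weight $t+1$, every cell in $[K]\times\{\ell\}$ and in $S\times\{\ell+1,\dots,\ell+\lfloor A\rfloor\}$. Return a positive cell with the largest second coordinate, or $(1,0)$ if there is none.

Call a batch *good* if its false tests have total weight at most $t$ and, when it is a sweep of type $j$,
$$\sum_{k\in S}\big(W(z_k)-W(g)\big)_+<8t,\qquad\text{where } z_k=\min\{H,(w_k^{j+1}-\ell)_+\}.\tag{2}$$
Here $S$ and $\ell$ take their values from the start of the batch.

**Lemma 3 (Good batches).** Each batch has at most $2Bt$ tests, of total weight at most $4Bt$. Given any past, it is good with probability at least $1-2e^{-t/2}$.

*Proof.* See Appendix A. ∎

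### 3.2 Invariants of the Search

The number $A$ bounds the total amount by which the arms exceed the base $\ell$. Any one surviving arm could account for all of it, so up to $|S|A$ cells remain to be checked. This product is the quantity that the algorithm shrinks.

**Lemma 4 (Invariants).** If all batches are good, then at the start of each batch $j\in\{2,\dots,r\}$:

- (a) $\max_k w_k^1\ge\ell$;
- (b) $w_k^j\le\ell$ for all $k\notin S$;
- (c) $\sum_{k\in S}(w_k^j-\ell)_+\le A$;
- (d) $|S|A\le8K^2n\,\theta^{j-2}/B$.

*Proof.* If the base rises far, then (c) leaves room for few survivors. If it rises little, it lands where the sweep is dense, so the new $A$ is small. The logarithmic $W$ balances these cases. The full argument is in Appendix B. ∎

### 3.3 Upper Bound

**Theorem 5 (Upper bound).** Suppose that $B\ge K$ satisfies
$$B^2\ge8K^2n\,\theta^{r-2}.\tag{3}$$
Then the main algorithm succeeds with probability at least $1-\delta$ on every instance in $\mathcal E_\Delta$. It uses $r$ batches and
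$$O\Big(\frac{r^3\sigma}{\Delta^2}\big(Bt+\min\{Bt,Kn\}\log B\big)\Big)$$
pulls. Condition (3) always holds for $B=38(K^2nL^{r-2})^{1/r}+11KL$.

*Proof.* See Appendix C. ∎

**Remark 6 (Exact rewards).** With exact rewards, one batch of $O(K\Delta^{-2}\log(K/\delta))$ pulls suffices. By the Dvoretzky–Kiefer–Wolfowitz inequality, it determines every $F_k$ uniformly to within $\Delta/8$. Both pairs satisfying (1) can then be computed offline.

## 4 Lower Bounds

### 4.1 Stochastic Rewards

**Theorem 7 (Lower bound).** Let $D=\max\{1,\lfloor\log_2K/(r-1)\rfloor\}$. With an absolute implied constant,
$$N_r^*=\Omega\Big(\big(K+(K^2\Lambda D^{r-2})^{1/r}\big)\frac{\sigma}{\Delta^2}\log\frac1\delta\Big).$$
Since $D\ge L/(4r)$, this is $\Omega\big(r^{-1}\Psi_r\,\sigma\Delta^{-2}\log(1/\delta)\big)$.

*Proof outline.* The quantiles form a random staircase. Its $j$-th layer raises a random set of $m_j$ arms by about $h_j$, and the sets are nested. We show that batch $j$ learns almost nothing about layer $j+1$.

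When choosing batch $j$, the learner knows only the first $j-1$ layers. A query therefore selects an arm of layer $j+1$ with probability at most $m_{j+1}/m_{j-1}$. These ratios span two layers, so their product is of order $K^{-2}$. This is the source of the exponent 2.

Randomizing the intermediate sizes also forces each of the $r-2$ middle batches to cover $D$ scales. The full proof is in Appendix D. ∎

### 4.2 Deterministic Rewards

**Proposition 8.** Restrict attention to deterministic rewards, and take $\delta=1/8$.

1. Every randomized $r$-batch algorithm needs $\Omega(\Psi_r/r)$ queries, and $O(Br\log r)$ queries suffice for any $B$ as in Theorem 5.
2. Every deterministic $r$-batch algorithm needs at least $\frac K2(\Lambda^{1/r}-1)$ queries.

*Proof.* See Appendix D.4. ∎

On deterministic rewards, a quantizer with $m$ thresholds can be simulated by $m$ queries. Such quantizers therefore still need $\Omega(\Psi_r/(rm))$ pulls. The bound does not extend to arbitrary 1-bit queries, since asking for binary digits solves these instances in one batch of $O(K\log(2\Lambda))$ pulls.

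## 5 Optimal Number of Batches

**Corollary 9 (Matching bounds).** Fix $r$, $c$ and $\gamma>0$, on which the implied constants may depend. Suppose that
$$r=2,\qquad\text{or}\qquad\Lambda\ge K^{r-2}L^2,\qquad\text{or}\qquad\Lambda\le K^{r-2-\gamma}.$$
Then, whenever $\log(1/\delta)\ge K\Lambda$,
$$N_r^*=\Theta\Big(\Psi_r\,\frac{\sigma}{\Delta^2}\log\frac1\delta\Big).$$
For larger $\delta$, the same holds up to a factor $O(\log\Psi_r)$. For deterministic rewards and $\delta=1/8$, the randomized query complexity is $\Theta(\Psi_r)$. For the remaining values of $\Lambda$, these upper bounds hold with an extra factor $O(\log K)$.

**Corollary 10 (Threshold on the number of batches).** Fix $r$, $c$ and $\alpha>0$, and let $\Lambda=K^\alpha$. As $K\to\infty$,
$$\limsup_{\delta\to0}\frac{N_r^*}{\log(1/\delta)}=O\Big(\frac{K\sigma}{\Delta^2}\Big)\quad\text{if and only if}\quad r>\alpha+2.$$

Both corollaries are proved in Appendix E. We have not determined the exact logarithmic factors for stochastic rewards at moderate $\delta$, or in the window $K^{r-2-o(1)}\le\Lambda<K^{r-2}L^2$.

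## Appendix A. Proof of Lemma 3 (Good Batches)

We use the following *rounding property*. For integers $0\le h\le h'\le H$, the total weight on one arm at heights in $(h,h']$ is
$$\lfloor W(h')+U_k\rfloor-\lfloor W(h)+U_k\rfloor.$$
It has mean $W(h')-W(h)$, and always equals the floor or the ceiling of that mean.

**Size of a batch.** In every sweep, $W(H)\le Bt/|S|$. In batch 1 this is an equality, and afterwards $W(H)\le bt\log(1+s)\le Bt/s$. The total weight, and hence the number of tests, is at most $Bt+K\le2Bt$. The last batch has at most $K+B\le2B$ tests, each of weight at most $2t$.

**False tests.** All levels used lie in $[q-\Delta/2,q+\Delta/2]$, where $z(1-z)\le2\sigma$. On this interval, the binary relative entropy satisfies
$$\mathrm{kl}(u,u')=\int_u^{u'}\frac{z-u}{z(1-z)}\,dz\ge\frac{(u-u')^2}{4\sigma}.$$
A false test requires the empirical mean to cross a margin of $\eta/2$. By the Chernoff bound, a test of weight $\mu$ is therefore false with probability at most $e^{-\mu}/(4B)$.

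Given the past and the weights, the tests are independent. Their total false weight $Y$ satisfies
$$\mathbb E e^Y\le\big(1+1/(4B)\big)^{2Bt}\le e^{t/2}.$$
Markov's inequality gives $\mathbb P(Y>t)\le e^{-t/2}$.

**Condition (2).** Let $E(h)=\sum_{k\in S}(W(z_k)-W(h))_+$. This function is nonincreasing, and $E(H)=0$. If $E(0)<8t$, then (2) is automatic. Otherwise, let $h^\circ$ be the largest integer with $E(h^\circ)\ge8t$.

Let $X$ be the total weight on the cells $(k,\ell+h)$ with $k\in S$ and $h^\circ<h\le z_k$. By the rounding property, $X$ is a sum of independent $\{0,1\}$ variables, some of them constant, with mean $E(h^\circ)$. Thus
$$\mathbb P(X\le2t)\le e^{-(9/32)\cdot8t}\le e^{-t/2}.$$

Every negative test on these cells is false. If $X>2t$ and $Y\le t$, the positive weight at heights above $h^\circ$ therefore exceeds $t$. Hence $g>h^\circ$, and $E(g)<8t$. ∎

## Appendix B. Proof of Lemma 4 (Invariants)

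**First batch.** If $g=0$, then (a) is trivial. Otherwise, the positive tests at heights at least $g$ have total weight above $t$. One of them is not false, which gives (a).

Statement (b) is vacuous. Condition (2) reads
$$\frac{Bt}{Kn}\sum_k(w_k^2-g)_+<8t,$$
which gives (c). Statement (d) holds with equality.

**Inductive step.** Assume the invariants at the start of batch $j$, where $2\le j\le r-1$. If $S$ is empty, they persist because $w_k^{j+1}\le w_k^j$. Otherwise, write $S'$, $\ell'$ and $A'$ for the updated values.

*(a)* If $g\ge1$, some positive test at a height at least $g$ is not false. Its arm has $w_k^1\ge w_k^j\ge\ell'$. If $g=0$, the base is unchanged.

*(b)* A newly removed arm has a negative test at a height at most $g$ that is not false, so $w_k^{j+1}<\ell'$. An arm removed earlier has $w_k^{j+1}\le w_k^j\le\ell\le\ell'$.

*(c)* By (c) at the start of the batch, the cap $H$ in the definition of $z_k$ has no effect. Put $y_k=(w_k^{j+1}-\ell')_+$. Condition (2) gives
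$$\log\Big(1+\frac{\sum_{k\in S}y_k}{g+\omega}\Big)\le\sum_{k\in S}\log\Big(1+\frac{y_k}{g+\omega}\Big)<\frac8b.$$
Hence $\sum_{k\in S}y_k\le A'$.

*(d)* Let $g_-=(g+\omega)e^{-3/b}-\omega$. Suppose that $k\in S$ has $h:=(w_k^j-\ell)_+\le g_-$. Then $W(g)-W(h)\ge3t$, so this arm receives weight at least $3t$ at heights in $(h,g]$. Every positive test there is false. The negative weight is therefore at least $2t$, and the arm is removed.

Every survivor thus has $(w_k^j-\ell)_+>g_-$, and (c) gives $|S'|g_-\le A$. We also have $|S'|\omega\le A$. Adding these inequalities yields $|S'|(g+\omega)\le2Ae^{3/b}$. Therefore
$$|S'|A'\le2A\big(e^{11/b}-1\big)\le2A\,\frac sK\big(e^{11KL/B}-1\big)=\theta sA.$$
The second inequality uses $11/b=(s/K)(11KL/B)$ and the convexity of the exponential. ∎

## Appendix C. Proof of Theorem 5 (Upper Bound)

By Lemma 3, all batches of both searches are good with probability at least $1-4re^{-t/2}\ge1-\delta$. We work on this event.

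**Each search satisfies (1).** By Lemma 4(d) and (3), we have $|S|A\le B$ in batch $r$. Each test in that batch has weight $t+1$, so none is false.

By (a), some cell $(k,\ell)$ is positive. By (b) and (c), every arm with $w_a^r>\ell$ has its cell $(a,w_a^r)$ tested. That test is positive because $w_a^r\le w_a^1$. Hence $\hat\ell\ge\max_aw_a^r$. The test of the returned cell is positive and not false, so $\hat\ell\le w_{\hat k}^0$. This proves (1).

**The returned arm is correct.** For $\nu\in\mathcal E_\Delta$, Definition 1 and the monotonicity of quantiles give an arm $k^\circ\in\mathcal A_\epsilon$ with
$$Q_a(q+\Delta)\le\max_kQ_k^+(q-\Delta)+c\tilde\epsilon\qquad\text{for all }a\ne k^\circ.\tag{4}$$
Indeed, arms in the set $S$ of that definition satisfy (4) directly, and the other arms satisfy it because $\Delta_a>\Delta$.

The left inequality of (1) gives $F_a(\ell_1\tilde\epsilon)\ge q-\Delta/2$ and $F_a(\ell_2\tilde\epsilon)\ge q$ for every $a$. When an index equals $n$, this follows instead from $F_a(\lambda)\ge q$. Consequently,
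$$\max_aQ_a^+(q-\Delta)\le\ell_1\tilde\epsilon,\qquad\max_aQ_a(q)\le\ell_2\tilde\epsilon.$$
The right inequality of (1) gives
$$Q_{k_1}(q)>(\ell_1-1)\tilde\epsilon,\qquad Q_{k_2}(q+\Delta)>(\ell_2-1)\tilde\epsilon.$$
When an index equals 0, this follows instead from $Q_k(q)\ge0$.

If $\ell_2\le\ell_1+c$, then
$$Q_{k_1}(q)>\ell_2\tilde\epsilon-(c+1)\tilde\epsilon\ge\max_aQ_a(q)-\epsilon,$$
so $k_1$ is correct. Otherwise,
$$Q_{k_2}(q+\Delta)>(\ell_1+c)\tilde\epsilon\ge\max_aQ_a^+(q-\Delta)+c\tilde\epsilon,$$
and (4) forces $k_2=k^\circ$.

**Number of pulls.** A test of weight $\mu$ costs $O(r^2\sigma\Delta^{-2}(\mu+\log B))$ pulls. Each batch has total weight at most $4Bt$, and at most $\min\{2Bt,Kn\}$ of its tests use pulls. Summing over batches gives the stated bound.

**Choice of $B$.** If $B\ge11KL$, then $\theta\le22(e-1)L/B\le38L/B$. Condition (3) then follows from $B^r\ge38^rK^2nL^{r-2}$. ∎

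## Appendix D. Lower Bounds

### D.1 Delayed Answers

For $v\in[0,\lambda]^K$, let $\nu(v)$ be the instance in which arm $k$ has mass $q-2\Delta$ at $0$, mass $4\Delta$ at $v_k$, and its remaining mass at $\lambda$. This is the usual hard distribution for noisy binary search. For $0\le x<\lambda$,
$$F_k(x)=\begin{cases}q-2\Delta,&x<v_k,\\q+2\Delta,&x\ge v_k.\end{cases}$$
Thus $Q_k(p)=Q_k^+(p)=v_k$ whenever $|p-q|<2\Delta$.

Call $v$ *separated* if one coordinate exceeds all the others by more than $\epsilon$. That coordinate is then the only correct answer. Taking $S=[K]$ in Definition 1 shows that the gap is at least $2\Delta$, so $\nu(v)\in\mathcal E_\Delta$.

Fix an algorithm as in the definition of $N_r^*$, with budget $N$. Consider random vectors $v^{(1)},\dots,v^{(r)},v$ in $[0,\lambda]^K$, where $v$ is separated and $v^{(j)}\le v$ coordinatewise.

- In the *real run*, every batch is answered from $\nu(v)$.
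- In the *delayed run*, batch $j$ is answered from $\nu(v^{(j)})$.

A query $(k,x)$ in batch $j$ is a *hit* if $v_k^{(j)}\le x<v_k$.

**Lemma 11 (Change of measure).** Suppose that the delayed run returns $\arg\max_kv_k$ with probability at most $1/2$. Then its expected number of hits is at least
$$\frac{\sigma}{128\Delta^2}\log\frac1{4\delta}.$$

*Proof.* Let $P$ and $P'$ be the joint laws of the vectors, the algorithm's randomness and the answers in the delayed and real runs, respectively. Given the vectors and the past, an answer has the same law in both runs unless its query is a hit. The chain rule gives
$$\mathrm{KL}(P\|P')=\mathrm{kl}(q+2\Delta,q-2\Delta)\;\mathbb E_P[\text{hits}].$$
Bounding relative entropy by the chi-squared divergence, and using $\Delta\le\sigma/4$,
$$\mathrm{kl}(q+2\Delta,q-2\Delta)\le\frac{16\Delta^2}{(q-2\Delta)(1-q+2\Delta)}\le\frac{64\Delta^2}{\sigma}.$$
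The output differs from $\arg\max_kv_k$ with probability at least $1/2$ under $P$, and at most $\delta$ under $P'$. Data processing gives
$$\mathrm{KL}(P\|P')\ge\tfrac12\log(1/\delta)-\log2=\tfrac12\log\frac1{4\delta}.\qquad∎$$

### D.2 The Random Staircase

Put
$$\beta=\big(K^2\Lambda D^{r-2}/16\big)^{1/r},$$
and assume in this subsection that $\beta\ge K$. Call $j$ a *middle* index if $2\le j\le r-1$.

**Sizes.** Set $m_0=m_1=K$, $m_r=2$ and $m_{r+1}=1$. For each middle $j$, draw $\xi_j$ independently and uniformly from $[D]$, and set
$$m_j=\min\{K,2^{(r-j)D+\xi_j}\}.$$
The sizes are nonincreasing, and $m_j\ge2D$ for middle $j$. If $D\ge2$, then $2^{(r-1)D}\le K$, so the cap at $K$ has no effect.

**Heights.** Let $\rho_1=\rho_r=\beta$, and let $\rho_j=\beta/D$ for middle $j$. For $1\le j\le r+1$, define
$$h_j=\frac{\lambda K^2}{4\,m_{j-1}m_j\,\rho_1\cdots\rho_{j-1}},\qquad A_j=m_jh_j.$$
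Then $h_1=\lambda/4$ and $h_{r+1}=2\epsilon$. Moreover,
$$A_{j+1}=\frac{m_{j-1}h_j}{\rho_j}\quad(1\le j\le r),\qquad\frac{A_{j+1}}{A_j}=\frac{m_{j-1}}{m_j\rho_j}\le\frac12\quad(2\le j\le r).\tag{5}$$
The inequality holds because $m_j\rho_j\ge2\beta\ge2K$. Since $A_2=Kh_1/\beta\le\lambda/4$, we obtain $\sum_jh_j\le h_1+2A_2<\lambda$.

**Layers.** Given the sizes, let $S_0=[K]$, and let $S_j$ be a uniformly random $m_j$-subset of $S_{j-1}$. Independently of the sets and of each other, draw $Z_j$ uniformly from $(h_j/2,h_j]$. Set
$$v_k^{(j)}=\sum_{i=1}^jZ_i\,\mathbf 1\{k\in S_i\},\qquad v=v^{(r+1)}.$$
Then $v\in[0,\lambda]^K$, and $v$ is separated because $Z_{r+1}>\epsilon$. Let $\mathcal G_j$ be the sigma-field generated by $(m_i,S_i,Z_i)_{1\le i\le j}$.

**Lemma 12 (Hits are rare).** For every $j\in[r]$, arm $k$ and threshold $x$,
$$\mathbb P\big(v_k^{(j)}\le x<v_k\,\big|\,\mathcal G_{j-1}\big)\le48/\beta.$$

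*Proof.* Put $z=x-(Z_1+\dots+Z_{j-1})$. The event requires that, for some $i>j$, both $k\in S_i$ and
$$Z_j+\dots+Z_{i-1}\le z<Z_j+\dots+Z_i.\tag{6}$$
In particular it requires $h_j<2z$, so we may assume $z>0$.

Condition on $\mathcal G_{j-1}$ and on all the sizes. The event $k\in S_i$ has probability at most $m_i/m_{j-1}$, and it is independent of (6).

Let $h_l$ be the largest of $h_j,\dots,h_i$. We claim that (6) has probability at most $2h_i/h_l$. This is trivial if $l=i$. If $l<i$, fix all increments other than $Z_l$. Then (6) confines $Z_l$, whose density is at most $2/h_l$, to an interval of length $Z_i\le h_i$. This proves the claim.

Event (6) also requires $z<(i-j+1)h_l$, so its probability is at most $2(i-j+1)h_i/z$. Now sum over $i$, using (5) and $\sum_{d\ge1}(d+1)2^{1-d}=6$. The conditional probability of a hit is at most
$$\mathbf 1\{h_j<2z\}\,\frac{2}{m_{j-1}z}\sum_{i>j}(i-j+1)A_i\ \le\ \mathbf 1\{h_j<2z\}\,\frac{12h_j}{\rho_jz}.\tag{7}$$

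If $j\in\{1,r\}$ or $D=1$, then $\rho_j=\beta$, and (7) is at most $24/\beta$.

Otherwise, given $\mathcal G_{j-1}$, the height $h_j$ is uniform on $D$ consecutive terms of a geometric progression with ratio 2. The terms below $2z$ sum to less than $4z$. The average of (7) is therefore at most $48/(D\rho_j)=48/\beta$. ∎

### D.3 Proof of Theorem 7 (Lower Bound)

First take every $v^{(j)}=0$, and let $v$ equal $\lambda$ in one uniformly random coordinate and 0 elsewhere. The delayed run is independent of that coordinate. It succeeds with probability at most $1/K\le1/2$, and it makes at most $N/K$ hits in expectation.

Next, if $\beta\ge K$, use the staircase. Given $\mathcal G_r$, the delayed run is independent of which of the two arms in $S_r$ forms $S_{r+1}$. It therefore succeeds with probability at most $1/2$.

Given $\mathcal G_{j-1}$, the queries in batch $j$ of the delayed run are independent of layers $j,\dots,r+1$. This is because the earlier answers depend only on $v^{(1)},\dots,v^{(j-1)}$ and on independent randomness. Lemma 12 thus applies to every query, and the expected number of hits is at most $48N/\beta$.

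Applying Lemma 11 to these two constructions gives
$$N\ge\max\Big\{K,\frac\beta{48}\Big\}\,\frac{\sigma}{128\Delta^2}\log\frac1{4\delta}.$$
When $\beta<K$, the first construction alone gives this bound. The theorem follows because $\beta\ge\frac14(K^2\Lambda D^{r-2})^{1/r}$, and $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$ for $\delta\le1/8$. ∎

### D.4 Proof of Proposition 8 (Deterministic Rewards)

**Part 1.** Use the same two constructions, with arm $k$ always paying $v_k$. Give the real and delayed runs the same internal randomness. They coincide unless the delayed run makes a hit. Success with probability $7/8$ therefore requires at least $3/8$ expected hits, so $N\ge\frac38\max\{K,\beta/48\}$.

For the upper bound, note that deterministic instances lie in $\mathcal E_\Delta$, and that one pull determines the outcome of a test. By Lemma 3, there are $O(rBt)$ tests, and $t=O(\log r)$.

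**Part 2.** Let $m=\lfloor2N/K\rfloor+1$. An adversary maintains a set of *free* arms and a half-open interval in which their values may be chosen arbitrarily. Initially all arms are free, and the interval is $[0,\lambda)$.

Given a batch, the adversary splits the interval into $m$ equal half-open parts and keeps one containing the fewest query thresholds. Each free arm queried inside that part is fixed at the part's left endpoint. This determines all answers in the batch.

In total, at most $N/m<K/2$ arms are fixed, so at least two remain free. No fixed arm lies above the left endpoint of the final interval, whose length is $\lambda/m^r$.

Suppose that this length exceeds $\epsilon$. Place one free arm other than the output more than $\epsilon$ above the left endpoint, and place all other free arms at that endpoint. The output is then wrong. Hence $m\ge\Lambda^{1/r}$, which gives the claim. ∎

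## Appendix E. Proofs of Corollaries 9 and 10

**Corollary 9.** The lower bounds are Theorem 7 and Proposition 8. For the upper bounds, we first show that (3) has a solution $B=O(\Psi_r)$ in each of the three cases. Recall that $n\le(c+2)\Lambda$.

- If $r=2$, take $B=3K\sqrt n$.
- If $\Lambda\ge K^{r-2}L^2$, then $KL\le\Psi_r$, so the choice in Theorem 5 works.
- If $\Lambda\le K^{r-2-\gamma}$, take $B=\kappa K$ with $\kappa\ge22r/\gamma$ and $\kappa^2\ge2^{r+1}(c+2)$. Since $1+K\le K^2$, we have $\theta\le2K^{22/\kappa-1}$. Therefore
$$8K^2n\,\theta^{r-2}\le2^{r+1}(c+2)\,K^{2-\gamma+22(r-2)/\kappa}\le B^2.$$

For every other $\Lambda$, the choice in Theorem 5 is $O(\Psi_r\log K)$.

Now apply Theorem 5 and Proposition 8, noting that $t=\Theta(\log(1/\delta))$ for fixed $r$. When $\log(1/\delta)\ge K\Lambda$, we have $Kn\log B=O(Bt)$, so the extra logarithm disappears. ∎

**Corollary 10.** If $r>\alpha+2$, apply Corollary 9 with $\gamma=r-2-\alpha$, noting that $\Psi_r=O(K)$.

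If $r<\alpha+2$, then $\Psi_r/K\ge K^{(\alpha+2)/r-1}\to\infty$. If $r=\alpha+2$, then $r\ge3$ and $\Psi_r/K\ge L^{1-2/r}\to\infty$. In both cases, Theorem 7 rules out the rate $O(K\sigma/\Delta^2)$. ∎
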